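# Alphabet Size at Capacity for a Linear Optical Quantum Channel with an Odd Number of Encoding Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Here, we ask how many symbols a sender needs to attain the encoding capacity $\log_2 d_S$ of a linear optical channel. The channel carries $N$ photons, the sender controls a fixed number $m$ of modes, and the receiver holds at least as many. Dimension counting requires $d_S$ symbols. For every odd $m\ge3$, we prove that attaining the capacity exactly requires $\Omega(Nd_S)$ symbols, whatever the shared state and the symbol probabilities. For $m=2$, $O(d_S)$ symbols suffice. If the spectrum of the average signal need only be flat to relative accuracy $\varepsilon$, with $N^{-1/2}\le\varepsilon\le1/2$, the smallest alphabet for odd $m\ge3$ has size $\Theta(d_S/\varepsilon^2)$. Analogous lower bounds hold for every $m\ge2$ when the sender's photon number is definite. The case of even $m\ge4$ with indefinite photon number remains open.

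## I. Introduction

Ordinary dense coding wastes no symbols: four operations on half of a Bell pair give four orthogonal states and two bits of information [1]. A sender limited to beam splitters and phase shifters may be able to reach the same entropy as an unrestricted sender, and yet need a much larger alphabet to do so.

We work with the channel of Smith, Uskov, and Kaplan [2]. Alice holds $m\ge2$ modes, Bob holds $M_B$ modes, and they share a pure state $|\psi\rangle$ of $N\ge1$ photons. Alice picks a symbol $x\in X$ with probability $p_x$ and applies an interferometer $U_x\in U(m)$ to her modes, producing $|\psi_x\rangle$. We call the collection $(\psi,p_x,U_x)$ a *code*. Its average signal is
$$\rho=\sum_{x\in X}p_x|\psi_x\rangle\langle\psi_x|.\tag{1}$$
Write $g(n,m)=\binom{n+m-1}{n}$ and $g_n=g(n,m)$. The rank of $\rho$ is at most
$$d_S=\sum_{n=0}^N g_n\min\big(g_n,\,g(N-n,M_B)\big),\tag{2}$$
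and the largest von Neumann entropy $S(\rho)$, or encoding capacity, is $\log_2d_S$. Attainability was observed numerically in Ref. [2]. It also follows by group averaging, as in the general theory of Ref. [3].

We assume $M_B\ge m$ throughout. The positive constants $c,C$, and those implied by $O,\Omega,\Theta$, depend only on $m$ and may change from line to line. Since $g_n=\Theta((n+1)^{m-1})$, and the minimum in Eq. (2) is $g_n$ for $n\le N/2$,
$$d_S=\Theta(N^{2m-1}).\tag{3}$$

The optimizations in Ref. [2] show two different behaviors at $N=3$, $M_B=3$. For $m=2$, the capacity $\log_218$ is reached with 20 symbols. For $m=3$, the entropy creeps toward $\log_238$ as the alphabet grows far past 38. We will prove an asymptotic separation of this kind. The only earlier lower bound we know for this problem is the dimension count $|X|\ge d_S$.

For $0\le\varepsilon\le1/2$, call a code *$\varepsilon$-flat* if $\rho$ has $d_S$ eigenvalues in $[(1-\varepsilon)/d_S,(1+\varepsilon)/d_S]$. A code attains capacity exactly when it is $0$-flat. Let $K_\varepsilon$ be the least alphabet size of an $\varepsilon$-flat code. Our main result is
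$$K_\varepsilon\ \ge\ c\,d_S\min(N,\varepsilon^{-2})\qquad(m\ge3\text{ odd},\ M_B\ge m),\tag{4}$$
where the minimum is $N$ at $\varepsilon=0$. Sections II–IV prove this bound and its counterpart for definite photon number. Section V shows that it is tight for $\varepsilon\ge N^{-1/2}$ and that it fails for $m=2$.

## II. An Upper Bound on the Bias of a Flat Code

We first remove the shared state from the problem. The irreducible representations $\pi_\lambda$ of $U(m)$ are labeled by integers $\lambda_1\ge\dots\ge\lambda_m$ and have characters $\chi_\lambda$ and dimensions $d_\lambda$. We use the Weyl formulas, the Pieri rule, and the branching rule in their standard forms [4]. All group integrals use normalized Haar measure, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

For $a,b\ge0$, abbreviate $[a,b]=(a,0,\dots,0,-b)$. An interferometer acts on $n$ photons through $R_n=\pi_{[n,0]}$, and the Pieri rule gives
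$$R_n\otimes\overline{R_{n'}}\cong\bigoplus_{j=0}^{\min(n,n')}\pi_{[n-j,n'-j]}.\tag{5}$$
We measure the bias of Alice's ensemble by
$$e_\lambda=\Big\|\sum_xp_x\pi_\lambda(U_x)\Big\|_2^2=\sum_{x,y}p_xp_y\,\chi_\lambda(U_x^\dagger U_y)\ \ge0,\tag{6}$$
and set
$$E_L=\sum_{\substack{0\le a,b\le L\\(a,b)\ne(0,0)}}e_{[a,b]},\qquad E_L^0=\sum_{a=1}^Le_{[a,a]}.\tag{7}$$

Split $|\psi\rangle$ according to the number $n$ of photons in Alice's modes. Let $A_n$ be the coefficient matrix of the $n$th component. Its unnormalized marginals, $\sigma_n=A_nA_n^\dagger$ for Alice and $\tau_n$ for Bob, have the same nonzero eigenvalues. By Schur's lemma, the average of $\rho$ over all of Alice's interferometers is
$$\bar\rho=\bigoplus_n\frac{I}{g_n}\otimes\tau_n.\tag{8}$$
The support of $\bar\rho$ is invariant, contains every $|\psi_x\rangle$, and has dimension $\sum_ng_n\operatorname{rank}\tau_n\le d_S$. Let $\Pi$ be the projector onto it.

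Suppose the code is $\varepsilon$-flat. Then $\operatorname{rank}\Pi=d_S$, so every $\tau_n$ has the largest rank allowed in Eq. (2). Averaging the inequality $\rho\ge\Pi/(2d_S)$ gives $\bar\rho\ge\Pi/(2d_S)$, and therefore
$$\sigma_n\ge\frac{g_n}{2d_S}\,I\qquad(n\le N/2).\tag{9}$$
Averaging is also the orthogonal projection onto the invariant operators, which include $\Pi$. Hence
$$\|\rho-\bar\rho\|_2^2\le\|\rho-\Pi/d_S\|_2^2\le\varepsilon^2/d_S.\tag{10}$$

Up to a rearrangement of its entries, the $(n,n')$ block of $\rho-\bar\rho$ equals $D_{nn'}(A_n\otimes\overline{A_{n'}})$, where
$$D_{nn'}=\sum_xp_x\,R_n(U_x)\otimes\overline{R_{n'}(U_x)}-\int R_n(U)\otimes\overline{R_{n'}(U)}\,dU .$$
The squared norm of that block is $\operatorname{Tr}[D_{nn'}^\dagger D_{nn'}(\sigma_n\otimes\overline{\sigma_{n'}})]$. Equation (9) now yields
$$\|\rho-\bar\rho\|_2^2\ge\sum_{n,n'\le N/2}\frac{g_ng_{n'}}{4d_S^2}\,\|D_{nn'}\|_2^2.\tag{11}$$
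Here $\|D_{nn'}\|_2^2$ is the sum of $e_\lambda$ over the nontrivial terms of Eq. (5).

Take $L=\lfloor N/4\rfloor$. Each term $e_{[a,b]}$ of $E_L$ occurs in Eq. (11) at $(n,n')=(a+j,b+j)$ for every $0\le j\le L$. Its total coefficient is at least $\sum_{j\le L}g_j^2/(4d_S^2)\ge c/d_S$. We conclude that
$$E_{\lfloor N/4\rfloor}\le C\,d_S\|\rho-\bar\rho\|_2^2\le C\varepsilon^2.\tag{12}$$

We will also consider the *definite-number problem*, in which Alice holds exactly $n\ge1$ photons and $g(N-n,M_B)\ge g_n$. The largest rank is then $g_n^2$, which replaces $d_S$ in the definition of flatness. We write $K^{(n)}_\varepsilon$ for the least alphabet size. The argument above has a single block, with $\sigma_n\ge I/(2g_n)$, and gives
$$E_n^0=\|D_{nn}\|_2^2\le4\varepsilon^2.\tag{13}$$

## III. Testing Alice's Alphabet with a Positive Function

It remains to show that a small alphabet has a large bias. We follow the linear programming method of Delsarte, Goethals, and Seidel [5]. If $F=\sum_\lambda f_\lambda\chi_\lambda$ is a nonnegative function on $U(m)$, discarding the terms with $x\ne y$ gives
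$$F(I)\sum_xp_x^2\le\sum_{x,y}p_xp_yF(U_x^\dagger U_y)=\sum_\lambda f_\lambda e_\lambda.\tag{14}$$
Flatness controls only the labels $[a,b]$, so we need $f_\lambda\le0$ for every other label.

Our function will be concentrated near unitaries that fix a vector. It therefore detects pairs of interferometers that act identically on some input mode. Weighting all such pairs equally would reproduce the order of the dimension count. We instead choose a weight that is small on most of the subgroup $U(m-1)$ but equals one at the identity.

Fix $0<r<1$, put $\gamma=[(1+r)/2]^{m-1}$, and define for $V\in U(m-1)$
$$\Psi(V)=1-\gamma\operatorname{Re}\frac{\det(I-V)}{\det(I-rV)}.\tag{15}$$
Each eigenvalue $v$ of $V$ contributes to the second term a factor
$$\frac{1+r}{2}\,\frac{1-v}{1-rv}=\frac12\Big(1+\frac{r-v}{1-rv}\Big).$$
This has modulus at most one, because $|r-v|=|1-rv|$. Thus $\Psi\ge0$.

We next compute
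$$\beta_\lambda=\int_{U(m-1)}\Psi(V)\,\chi_\lambda(1\oplus V)\,dV.\tag{16}$$
By the branching rule, $\int\chi_\lambda(1\oplus V)\,dV$ is one if $\lambda$ has the form $[a,b]$ and zero otherwise. The remaining integral is
$$J_\lambda=\int\chi_\lambda(1\oplus V)\,\frac{\det(I-V)}{\det(I-rV)}\,dV.$$

Introduce the strictly decreasing shifted labels $l_j=\lambda_j+m-j$. The Weyl character formula is $\chi_\lambda=\det(z_i^{l_j})/\prod_{i<j}(z_i-z_j)$, where the $z_i$ are the eigenvalues. At $z=(1,v_1,\dots,v_{m-1})$, its denominator is $\det(I-V)$ times the Weyl denominator of $U(m-1)$. Expanding the numerator along its first row gives
$$\det(I-V)\,\chi_\lambda(1\oplus V)=\sum_{j=1}^m(-1)^{j-1}\xi_j(V).\tag{17}$$
Here $\xi_j$ is the irreducible character of $U(m-1)$ whose shifted label is $l$ with $l_j$ deleted.

We also have the uniformly convergent expansion
$$\frac1{\det(I-rV)}=\sum_{t\ge0}r^t\operatorname{Tr}\operatorname{Sym}^t(V).$$
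The conjugate of $\operatorname{Sym}^t$ has shifted label $(m-2,\dots,1,-t)$, where the initial string is empty for $m=2$. By character orthogonality, the $j$th term of Eq. (17) contributes $(-1)^{j-1}r^t$ to $J_\lambda$ if deleting $l_j$ leaves such a label, and zero otherwise. The deleted entry cannot be one of $1,\dots,m-2$, so there are two cases.

1. The deleted entry is at least $m-1$. Then $\lambda=[a,b]$, only $j=1$ contributes, and $J_\lambda=r^b$.

2. The deleted entry is at most $0$. Then $l=(m-2,\dots,1,-s,-t)$ with $0\le s<t$, so that $\lambda$ equals
$$\nu(s,t)=(-1,\dots,-1,-s-1,-t).$$
Both $j=m-1$ and $j=m$ contribute, and $J_\lambda=(-1)^{m-1}(r^s-r^t)$.

The conjugate of $\pi_\lambda$ has label $\lambda^*=(-\lambda_m,\dots,-\lambda_1)$, and the real part in Eq. (15) replaces $J_\lambda$ by $(J_\lambda+J_{\lambda^*})/2$. We obtain
$$\beta_\lambda=\begin{cases}1-\frac\gamma2(r^a+r^b),&\lambda=[a,b],\\[3pt](-1)^m\,\frac\gamma2(r^s-r^t),&\lambda=\nu(s,t)\text{ or }\nu(s,t)^*,\\[3pt]0,&\text{otherwise.}\end{cases}\tag{18}$$
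This is where the parity of $m$ enters. The first line lies in $[0,1]$. The second line belongs to representations that flatness does not control, and it is negative precisely when $m$ is odd.

## IV. Asymptotic Behavior of the Alphabet Size

To use Eq. (18), we must cut off the labels at size $L$ without losing positivity. We do this with sine amplitudes on a box of labels, a device familiar from unitary estimation [6].

Let $L\ge2m$ and $w=\lfloor L/m\rfloor$. Consider the integer vectors $\kappa$ with $(m-i)w<\kappa_i<(m-i+1)w$ for all $i$. Each is a valid label with entries in $(0,L)$. On this box take $\alpha_\kappa>0$ proportional to $\prod_i|\sin(\pi\kappa_i/w)|$, with $\sum_\kappa\alpha_\kappa^2=1$, and take $\alpha_\kappa=0$ elsewhere. Define
$$h(U)=\Big|\sum_\kappa\alpha_\kappa\chi_\kappa(U)\Big|^2=\sum_\lambda h_\lambda d_\lambda\chi_\lambda(U).\tag{19}$$
This is a probability density, and tensor product multiplicities are nonnegative. Hence $0\le h_\lambda\le1$ and $h_{[0,0]}=1$. The weights of each $\pi_\kappa$ have entries in $(0,L)$, so $h_\lambda=0$ unless all $|\lambda_i|\le L$.

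We also need a lower bound on $h_{[a,b]}$. Let $u_i$ be the $i$th coordinate vector. The Pieri rule reads $\operatorname{Tr}(U)\chi_\kappa=\sum_i\chi_{\kappa+u_i}$, summed over valid labels, and gives
$$\int h(U)\operatorname{Tr}U\,dU=\sum_{i,\kappa}\alpha_\kappa\alpha_{\kappa+u_i}=m\cos\frac\pi w.\tag{20}$$
By Eq. (5), every eigenvalue of $\pi_{[a,b]}(U)$ has the form $\zeta=\prod_iz_i^{k_i}$ with $\sum_i|k_i|\le a+b$. Therefore $|1-\zeta|\le(a+b)\|I-U\|_2$, or equivalently
$$1-\operatorname{Re}\zeta\le(a+b)^2(m-\operatorname{Re}\operatorname{Tr}U).$$
Averaging over these eigenvalues and integrating against $h$ gives $1-h_{[a,b]}\le(a+b)^2m\pi^2/(2w^2)$. Since $w\ge L/(2m)$,
$$h_{[a,b]}\ge\tfrac12\quad\text{for }a,b\le\eta L,\qquad\eta=\frac1{4\pi m^{3/2}}.\tag{21}$$

Our test function is
$$F(U)=\int_{U(m)}\!dW\int_{U(m-1)}\!dV\ \Psi(V)\,h\big(UW(1\oplus V)W^\dagger\big)=\sum_\lambda h_\lambda\beta_\lambda\chi_\lambda(U).\tag{22}$$
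The first expression shows that $F\ge0$. The second follows from $\int\chi_\lambda(UWU'W^\dagger)\,dW=\chi_\lambda(U)\chi_\lambda(U')/d_\lambda$.

Choose $r=1-1/(\delta L)$, where $0<\delta\le\eta/2$ will depend only on $m$, and assume $L>1/\delta$. The constant term of $F$ is then small:
$$\beta_{[0,0]}=1-\gamma\le\frac{m-1}{2\delta L}.\tag{23}$$
We must check that $F(I)=\sum_\lambda h_\lambda\beta_\lambda d_\lambda$ remains large. The Weyl dimension formula gives
$$d_{[a,b]}=\frac{(a+b+m-1)\prod_{i=1}^{m-2}(a+i)(b+i)}{(m-1)!\,(m-2)!},\qquad d_{\nu(s,t)}=\frac{(t-s)\prod_{i=1}^{m-2}(s+i)(t+i)}{(m-1)!\,(m-2)!}.\tag{24}$$

All labels $[a,b]$ contribute nonnegatively to $F(I)$. When $\eta L/2\le a,b\le\eta L$, we have $r^a,r^b\le e^{-1}$. Thus $\beta_{[a,b]}\ge1/2$, while $h_{[a,b]}\ge1/2$ and $d_{[a,b]}\ge cL^{2m-3}$. For large $L$ these labels contribute at least $c_1L^{2m-1}$, with $c_1>0$ independent of $\delta$.

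The total contribution of the labels $\nu(s,t)$ and their conjugates has absolute value at most
$$\sum_{0\le s<t\le L}r^s\,d_{\nu(s,t)}\le C_1L^m\sum_{s\ge0}\binom{s+m-2}{m-2}r^s=C_1\delta^{m-1}L^{2m-1},\tag{25}$$
with $C_1$ also independent of $\delta$. Fix $\delta$ so that $C_1\delta^{m-1}\le c_1/2$. Then $F(I)\ge c_1L^{2m-1}/2$.

For odd $m$, we insert Eq. (22) into Eq. (14) and drop the nonpositive terms coming from the second line of Eq. (18). The right side is then at most $\beta_{[0,0]}+E_L$. Every finite ensemble therefore satisfies
$$L^{2m-1}\sum_xp_x^2\le C\Big(E_L+\frac1L\Big)\qquad(m\ge3\text{ odd}).\tag{26}$$

For either parity, we may instead use the average of $F(e^{i\theta}U)$ over $\theta$. This function is still nonnegative and retains only the labels with $\sum_i\lambda_i=0$. In Eq. (18) these are the labels $[a,a]$. Those with $\eta L/2\le a\le\eta L$ contribute at least $cL^{2m-2}$ at the identity, so
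$$L^{2m-2}\sum_xp_x^2\le C\Big(E_L^0+\frac1L\Big)\qquad(m\ge2).\tag{27}$$
We derived Eqs. (26) and (27) for $L$ above a threshold depending only on $m$. Because $\sum_xp_x^2\le1$, enlarging $C$ extends them to all $L\ge1$.

We now combine Eqs. (3), (12), and (26), absorbing the cases $N<4$ into the constant. **For odd $m\ge3$ and $M_B\ge m$, every $\varepsilon$-flat code satisfies**
$$\frac1{|X|}\le\sum_xp_x^2\le\frac C{d_S}\Big(\varepsilon^2+\frac1N\Big).\tag{28}$$
This proves Eq. (4). Likewise, Eqs. (13) and (27), with $L=n$, show that **for every $m\ge2$, every $\varepsilon$-flat code in the definite-number problem satisfies**
$$\frac1{|X|}\le\sum_xp_x^2\le\frac C{g_n^2}\Big(\varepsilon^2+\frac1n\Big).\tag{29}$$

## V. Developing Codes with Small Alphabets

Standard tools show how much room these bounds leave. Choose $|\psi\rangle$ so that each $\tau_n$ is $g_n/d_S$ times a projector of rank $\min(g_n,g(N-n,M_B))$. We call such a state *optimal*. By Eq. (8) it has $\bar\rho=\Pi/d_S$, so Haar-distributed interferometers attain capacity.

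As functions of $U$, the entries of the encoded density matrix lie in the span of the matrix elements of $\pi_{[a,b]}$ with $a,b\le N$. By Eq. (24), this span has dimension $\sum_{a,b\le N}d_{[a,b]}^2=O(N^{4m-4})$. Carathéodory's theorem then replaces Haar measure by a finite ensemble of that size with the same average. In the definite-number problem only the labels $[a,a]$ occur. Thus
$$K_0=O(N^{4m-4}),\qquad K_0^{(n)}=O(n^{4m-5}).\tag{30}$$

Two modes allow a further saving. The representations $R_n$ remain irreducible and inequivalent on $SU(2)$, so Eq. (8) also holds for the average over $SU(2)$. On this subgroup, Eq. (5) contains only the representations $R_k$ with $k\le2N$. Their matrix elements span a space of dimension $\sum_{k\le2N}(k+1)^2=O(N^3)$, and so
$$K_\varepsilon=\Theta(d_S)\qquad(m=2,\ 0\le\varepsilon\le1/2).\tag{31}$$

For $\varepsilon>0$ we use the sparsification theorem of Batson, Spielman, and Srivastava [7], in the form given by de Carli Silva, Harvey, and Sato [8]. If $B=\sum_iB_i$ is a finite sum of real positive semidefinite $D\times D$ matrices and $0<\varepsilon<1$, there are weights $y_i\ge0$, only $O(D/\varepsilon^2)$ of them nonzero, such that $B\le\sum_iy_iB_i\le(1+\varepsilon)B$.

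Apply this to the terms $p_x|\psi_x\rangle\langle\psi_x|$ of a finite $0$-flat code, regarded as real matrices of size $2d_S$. After normalization, the eigenvalues of $d_S\rho$ on its support lie between $1/(1+\varepsilon)$ and $1+\varepsilon$. The new code is therefore $\varepsilon$-flat. The same argument applies with definite photon number. Together with Eqs. (28) and (29), this determines the order of the optimal alphabet:
$$K_\varepsilon=\Theta(d_S/\varepsilon^2)\qquad(m\ge3\text{ odd},\ N^{-1/2}\le\varepsilon\le1/2),\tag{32}$$
$$K^{(n)}_\varepsilon=\Theta(g_n^2/\varepsilon^2)\qquad(m\ge2,\ n^{-1/2}\le\varepsilon\le1/2).\tag{33}$$

If flatness is instead measured by purity, random codes are already optimal up to a constant factor over a wide range. Fix an optimal state and an odd $m\ge3$. Equation (9) holds for this state, so the first inequality of Eq. (12) applies to any ensemble, with $d_S\|\rho-\bar\rho\|_2^2=d_S\operatorname{Tr}\rho^2-1$. Equation (26) gives
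$$d_S\operatorname{Tr}\rho^2-1\ge c\,\frac{d_S}{|X|}-\frac CN.\tag{34}$$
For independent Haar-random interferometers used with equal probabilities, the expectation of the left side is $(d_S-1)/|X|$. Thus, for $|X|\le cNd_S$, no choice of interferometers or probabilities reduces this excess purity by more than a constant factor.

## VI. Discussion

Equation (28) also limits what Bob can learn from one transmission. Take odd $m\ge3$ and a code that attains capacity. Since $H(X)\ge-\log_2\sum_xp_x^2$,
$$H(X)-S(\rho)\ge\log_2N-C.\tag{35}$$
If a measurement identifies the symbol $x$ correctly with probability $t_x$, then $t_x\le1$ and $\sum_xt_x\le d_S$. By the Cauchy–Schwarz inequality, Bob's overall success probability is at most $(d_S\sum_xp_x^2)^{1/2}=O(N^{-1/2})$. In particular, for large $N$ no orthogonal code attains capacity. This does not conflict with reaching the capacity by joint decoding of long words.

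The exact definite-number problem asks for interferometers that form a weighted unitary 1-design on the $n$-photon space. Grinshtein, Dyakonov, and Straupe recently studied such designs for one and two photons [9]. Equivalently, the ensemble is a quantum one-time pad for that space. With unrestricted unitaries, $2\log_2g_n$ bits of key are necessary and sufficient [10]. Equation (29) shows that a pad made of $m$-mode interferometers needs $\log_2n-C$ more bits. For $m=2$ the ensemble is a unitary $n$-design, and the order $n^3$ already follows from the bound of Roy and Scott [11]. For $m\ge3$ their hypothesis is stronger than ours, and we know of no earlier bound of higher order than $g_n^2$.

This behavior differs from that of spherical designs, for which the dimension count has the correct order in every fixed dimension [12]. The closest precedent we know for the role of parity is in finite geometry. A set of $m\times m$ Hermitian matrices over $\mathbb F_{q^2}$ with invertible differences has at most $q^m$ elements when $m$ is odd, while the corresponding eigenvalue bound for even $m$ is of order $q^{2m-1}$ [13, 14]. There too, the gain comes from the signs of character coefficients.

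Several questions are not settled here. For odd $m\ge3$, we have placed $K_0$ only between orders $N^{2m}$ and $N^{4m-4}$. For three modes these are $d_S^{6/5}$ and $d_S^{8/5}$. For even $m$ the sign in Eq. (18) is reversed. Equation (31) shows that this obstruction is real at $m=2$, and we do not know whether Eq. (4) holds for even $m\ge4$. Our approximate results concern spectral flatness and purity, and they do not determine how quickly the von Neumann entropy approaches capacity. Finally, the constants are not optimized and give no new information on the three-photon examples of Ref. [2].

## VII. Conclusion

We have shown that linear optical encoding can reach the full capacity of the channel and still pay an unbounded price in alphabet size. When Alice controls a fixed odd number $m\ge3$ of modes and Bob holds at least as many, exact attainment takes $\Omega(Nd_S)$ symbols, compared with $\Theta(d_S)$ for two modes. Under the same assumptions, Eq. (32) gives the optimal order of the alphabet for spectral accuracies down to $N^{-1/2}$. With a definite photon number on Alice's side, the corresponding overhead is present for every fixed $m\ge2$.
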